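\documentclass[final,1p,number,sort&compress]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

\title{Conditioning and global convergence of a randomized SR algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the symplectic transformations accumulated by the SR algorithm for a real Hamiltonian matrix with simple eigenvalues. Suppose that the starting vector is Gaussian and that the shifts are drawn from distributions which depend smoothly on the iterates. Then, with high probability and after block scaling, all these transformations have condition numbers polynomial in the dimension, the number of steps, the smoothness constant, and the conditioning of the matrix and of its eigenvectors. Without the random start they can grow exponentially under every scaling. For one such shift strategy we prove global convergence in floating-point arithmetic. After a small random perturbation, any real Hamiltonian matrix of order $2n$ is decoupled into blocks of order at most four, with Hamiltonian backward error $\varepsilon$ and failure probability $p$, in $O(n\log^2(n/(\varepsilon p)))$ SR steps with $O(\log(n/(\varepsilon p)))$ bits of precision.
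\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

The SR algorithm of Bunse-Gerstner and Mehrmann~\cite{BM} is the counterpart of the QR algorithm for the Hamiltonian eigenvalue problem. It preserves the structure exactly and works on a condensed form with only $O(n)$ parameters. The price is that its transformations are not orthogonal. They may fail to exist, and they may be so ill-conditioned that the computed result is meaningless.

Let
\[
 J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}\in\mathbb R^{2n,2n},\qquad
 \widehat J=\diag(J_1,\ldots,J_1),\qquad J_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
A matrix $H$ is Hamiltonian if $JH$ is symmetric. A matrix $S\in\mathbb R^{2n,2m}$ is (permuted) symplectic if $S^TJS=\widehat J$. An SR decomposition writes a matrix of full column rank as $SR$ with such an $S$ and an upper triangular $R$. It is unique up to the replacement of $S,R$ by $SD^{-1},DR$, where $D$ belongs to the set $\mathcal D$ of block diagonal matrices with $2\times2$ upper triangular blocks of determinant one.

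The algorithm chooses a starting vector $v$ and takes the symplectic factor $S^{(0)}$ of the Krylov matrix $K(H,v)=(v,Hv,\ldots,H^{2n-1}v)$. Then $H^{(0)}=(S^{(0)})^{-1}HS^{(0)}$ is in (permuted) $J$-Hessenberg form. Step $t$ chooses a real shift polynomial $q_t$ and computes
\[
 q_t\big((H^{(t-1)})^2\big)=\widehat S\widehat R,\qquad
 H^{(t)}=\widehat S^{-1}H^{(t-1)}\widehat S,\qquad S^{(t)}=S^{(t-1)}\widehat S,
\]
with $\widehat S^T\widehat J\widehat S=\widehat J$. By induction, $S^{(t)}$ is the symplectic factor of
\begin{equation}
 K\big(H,f_t(H^2)v\big),\qquad f_t=q_t\cdots q_1.
 \label{1.1}
\end{equation}

The behavior of the algorithm is governed by $\kappa_2(S^{(t)})$. The convergence theorems of Watkins and Elsner~\cite{WE} assume that these numbers stay bounded. Implementations monitor the individual Gauss transformations and switch to an exceptional shift when one of them is too large~\cite{BM,Fas}. The error analysis in~\cite{SA} concerns a single decomposition. Fa\ss bender and Rozlo\v zn\'{\i}k~\cite{FR}, and Fa\ss bender, Rozlo\v zn\'{\i}k and Singer~\cite{FRS}, study how to choose $D\in\mathcal D$ so that a given factor becomes as well conditioned as possible. This leaves open how large the best achievable condition number is. We consider two questions. Can the free parameters of the algorithm be chosen so that
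\begin{equation}
 \max_{t\le N}\ \min_{D\in\mathcal D}\kappa_2\big(S^{(t)}D^{-1}\big)
 \label{1.2}
\end{equation}
is polynomially bounded? Is there a shift strategy for which the algorithm provably converges, with a small Hamiltonian backward error, at modest precision? To our knowledge neither question has been answered.

Scaling and random shifts alone do not suffice: in Example~\ref{ex7.3} the quantity \eqref{1.2} grows exponentially for all shifts from a fixed disk. The situation changes if $v$ is Gaussian. Let $H$ have simple eigenvalues, let $\kappa$ be the condition number of an eigenvector matrix, and let $\rho$ be the ratio of the largest to the smallest modulus of an eigenvalue. Theorem~\ref{tm3.4} shows that, with probability at least $1-p$, an explicit scaling $\breve D$ from~\cite{FRS} gives
\begin{equation}
 \kappa_2\big(S^{(t)}\breve D^{-1}\big)\le C\,\kappa^2\rho^{1/2}\,\frac{n^7N(\sqrt n+NL)}{p^4}
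 \qquad\text{for all }t\le N.
 \label{1.3}
\end{equation}
The shifts may be adaptive, provided that their distribution depends on the iterates in a Lipschitz way, with constant $L$ (Definition~\ref{df3.1}). The usual Rayleigh quotient shifts qualify after they are safeguarded and slightly perturbed at random.

For one particular strategy we also answer the second question. Theorem~\ref{tm6.3} states that, after a small random Hamiltonian perturbation, this version of the SR algorithm decouples every real Hamiltonian matrix into blocks of order at most four. It takes $O(n\log^2(n/(\varepsilon p)))$ steps and $O(\log(n/(\varepsilon p)))$ bits to reach the Hamiltonian backward error $\varepsilon$ with probability $1-p$.

The main obstacle is that the shifts depend on $v$, so that $f_t(H^2)v$ is not Gaussian and could be steered towards a breakdown. We show that its distribution is nevertheless almost invariant under multiplication by polynomials in $H^2$ that are close to the identity. This is enough to keep it away from breakdown.

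For the unstructured problem, randomized algorithms with comparable guarantees are known~\cite{BGKS,Col2}, and Banks, Garza-Vargas and Srivastava~\cite{BGS1,BGS2,BGS3} proved global convergence of a shifted QR algorithm. There the transformations of the iteration are unitary and \eqref{1.2} has no counterpart. The Hamiltonian methods of~\cite{BMX,CLM} avoid the question by giving up the $J$-Hessenberg form. We borrow several ideas. The description of a shifted step by spectral weights is classical for the QR algorithm~\cite{Sym}. The reduction of an SR step to an HR step is from~\cite{BFW}. Our search for shifts is modeled on~\cite{BGS3}. The principle that noisy decisions cannot exploit the data too much comes from adaptive data analysis~\cite{Dw}.

Section~\ref{sec:2} expresses the symplectic factor through spectral data, and Section~\ref{sec:3} proves \eqref{1.3}. The convergent strategy is given in Section~\ref{sec:4}. Section~\ref{sec:5} follows the rounding errors, and Section~\ref{sec:6} derives the backward error bounds. Section~\ref{sec:7} contains three examples.

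\section{Preliminary lemmata}
\label{sec:2}

Throughout, $n\ge2$, $\|\cdot\|$ is the spectral norm, and $C$ denotes absolute constants which may change from line to line. We write $\omega(a,b)=a^TJb$, also for complex vectors.

Let $S$ be symplectic with block columns $S_j\in\mathbb R^{2n,2}$. The numbers $\delta_j=\det(S_j^TS_j)^{1/4}$ do not change under scaling by $\mathcal D$. By \cite[Theorem~4.2]{FRS}, there is an explicit $\breve D\in\mathcal D$ with $\|S_j\breve D_j^{-1}\|_F^2=2\delta_j^2$ for all $j$. It makes the two columns of each block orthogonal and of equal length.

\begin{lemma}
We have $\kappa_2(S\breve D^{-1})\le2\sum_j\delta_j^2$. If $S$ is square, then $\kappa_2(SD^{-1})\ge\max_j\delta_j^2$ for all $D\in\mathcal D$.
\label{lm2.1}
\end{lemma}

\begin{proof}
The matrix $\widehat J^TS^TJ$ is a left inverse of $S$. Hence $\kappa_2(S)\le\|S\|^2\le\|S\|_F^2$, and $\kappa_2(S)=\|S\|^2\ge\|S_j\|^2\ge\delta_j^2$ in the square case. Apply this to the scaled matrices.
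\end{proof}

By \emph{data} of order $m$ we mean $m$ pairs $(\mu_i,x_i)$ of complex numbers, with distinct $\mu_i$ and nonzero $x_i$, such that the set of pairs $(\mu_i,w_i)$, $w_i=x_i^2$, is invariant under conjugation. The form $\langle f,g\rangle=\sum_iw_if(\mu_i)g(\mu_i)$ is then real on real polynomials. By the Cauchy--Binet formula, its Gram determinant on $1,\mu,\ldots,\mu^{k-1}$ is
\begin{equation}
 \Delta_k=\sum_{|I|=k}\ \prod_{i\in I}w_i\prod_{i,j\in I,\ i<j}(\mu_i-\mu_j)^2,\qquad \Delta_0=1.
 \label{2.1}
\end{equation}
If $\Delta_1\cdots\Delta_m\ne0$, there are monic orthogonal polynomials $\pi_0,\ldots,\pi_{m-1}$, with $h_k=\langle\pi_k,\pi_k\rangle=\Delta_{k+1}/\Delta_k$. In this case we say that the \emph{spectral matrix}
\[
 Z=(Z_{ik})\in\mathbb C^{m,m},\qquad Z_{ik}=x_i\pi_{k-1}(\mu_i)/|h_{k-1}|^{1/2},
\]
exists. It does not change if $x$ is multiplied by a positive number. With $\Sigma=\diag(\operatorname{sign}h_{k-1})$, orthogonality and the three-term recurrence give
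\begin{equation}
 Z^TZ=\Sigma,\qquad Z^{-1}=\Sigma Z^T,\qquad ZA=\diag(\mu)Z.
 \label{2.2}
\end{equation}
Here $A$ is real and tridiagonal, with diagonal entries $a_k$ and subdiagonal entries $b_k>0$, and $\Sigma A$ is symmetric. Conversely, every such $A$ with simple eigenvalues arises in this way. One takes as rows of $Z$ the left eigenvectors $z_i^T$ with $z_i^T\Sigma z_i=1$, and puts $x=Ze_1$.

\begin{lemma}
Let $\partial_i=\partial/\partial w_i$ and $\chi(\mu)=\prod_i(\mu-\mu_i)$. Then
\[
 Z_{ik}^2=\pm\left(\frac{w_i\partial_i\Delta_k}{\Delta_k}-\frac{w_i\partial_i\Delta_{k-1}}{\Delta_{k-1}}\right),\qquad
 Z_{im}=\pm\frac{|h_{m-1}|^{1/2}}{x_i\chi'(\mu_i)}.
\]
In the second formula the sign does not depend on $i$.
\label{lm2.2}
\end{lemma}

\begin{proof}
The polynomial $\partial_i\pi_{k-1}$ has degree less than $k-1$ and is therefore orthogonal to $\pi_{k-1}$. Thus $\partial_ih_{k-1}=\pi_{k-1}(\mu_i)^2$, which is the first formula. The numbers $t_i=w_i\pi_{m-1}(\mu_i)/h_{m-1}$ solve the Vandermonde system $\sum_it_i\mu_i^k=0$ for $k<m-1$, $\sum_it_i\mu_i^{m-1}=1$. Its solution is $t_i=1/\chi'(\mu_i)$.
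\end{proof}

Now let $H$ be real Hamiltonian with simple eigenvalues $\pm\lambda_1,\ldots,\pm\lambda_n$, and let $\kappa$ and $\rho$ be as in the introduction. Put $M=H^2$ and $\mu_i=\lambda_i^2$. Let $E_i$ be the spectral projector of $M$ for $\mu_i$, which has rank two. We have $\omega(Ha,b)=-\omega(a,Hb)$ and $\omega(Ma,b)=\omega(a,Mb)$, so the ranges of different $E_i$ are $\omega$-orthogonal. Also, $\|\sum_i\zeta_iE_i\|\le\kappa\max_i|\zeta_i|$.

Choose eigenvectors $\phi_i,\psi_i$ for $\lambda_i,-\lambda_i$ with $\omega(\phi_i,\psi_i)=1$ and $\|\phi_i\|=\|\psi_i\|$. The spectral projector of $H$ for $\lambda_i$ is $\phi_i\,\omega(\cdot,\psi_i)$, so $1\le\|\phi_i\|^2\le\kappa$. For a real vector $v$ write
\[
 E_iv=\xi_i\phi_i+\eta_i\psi_i,\qquad w_i=\omega(E_iv,HE_iv)=-2\lambda_i\xi_i\eta_i.
\]
We always assume that the \emph{weights} $w_i$ are nonzero, which is true for almost every $v$. Fix square roots $x_i$ of $w_i$, and let $B$ have the columns $B_i=E_iv/x_i$. Then
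\begin{equation}
 B^TJB=0,\qquad B^TJHB=I,\qquad MB=B\diag(\mu).
 \label{2.3}
\end{equation}
If all ratios $|\xi_i/\eta_i|$ and $|\eta_i/\xi_i|$ are at most $\nu$, then $(|\xi_i|+|\eta_i|)^2\le4\nu|\xi_i\eta_i|$, and so
\begin{equation}
 \|B_i\|^2\le2\kappa\nu/|\lambda_i|,\qquad \|HB_i\|^2\le2\kappa\nu|\lambda_i|.
 \label{2.4}
\end{equation}

The next lemma shows that the shifts affect the symplectic factor only through $Z$.

\begin{lemma}
Let $f$ be a real polynomial, $I=\{i:f(\mu_i)\neq0\}$ and $m=|I|\ge1$. Suppose that the data $(\mu_i,f(\mu_i)x_i)_{i\in I}$ have a spectral matrix $Z$. Put $V=(s_1,\ldots,s_m)=(B_i)_{i\in I}\,Z$. Then $V$ is real, and the matrix with block columns $(s_k,\Sigma_{kk}Hs_k)$ is a symplectic factor of the first $2m$ columns of $K(H,f(M)v)$. Moreover,
\begin{equation}
 H\,(V,\ HV\Sigma)=(V,\ HV\Sigma)\begin{pmatrix}0&A\Sigma\\ \Sigma&0\end{pmatrix}.
 \label{2.5}
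\end{equation}
\label{lm2.3}
\end{lemma}

\begin{proof}
The vector $s_k$ is a positive multiple of $\pi_{k-1}(M)f(M)v$. This gives reality and the triangular relation to the Krylov matrix. From \eqref{2.2} and \eqref{2.3} we get $V^TJV=0$, $V^TJHV=\Sigma$ and $MV=VA$. Hence also $(HV)^TJHV=-V^TJVA=0$.
\end{proof}

\begin{lemma}
Let $v$ be standard Gaussian and $0<t<1$. With probability at least $1-6nt$, all numbers $|\xi_i|/\|\phi_i\|$ and $|\eta_i|/\|\phi_i\|$ lie in $[t,1/t]$.
\label{lm2.4}
\end{lemma}

\begin{proof}
The variable $\xi_i=v^TJ\psi_i$ has second moment $\|\phi_i\|^2$, and its real or its imaginary part has at least half of this variance. The two tails therefore have probabilities at most $2t$ and $t^2$. The same holds for $\eta_i$.
\end{proof}

\section{Conditioning of the accumulated symplectic factor}
\label{sec:3}

We first say which shift strategies are allowed. Below $\tv$ is the total variation distance.

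\begin{definition}
A \emph{strategy} makes random decisions $\tau_1,\ldots,\tau_N$, $N\ge1$. The values $\tau_1,\ldots,\tau_t$ determine a real polynomial $f_t$ with $f_t(M)\neq0$, where $f_0=1$. The $t$th iterate is the one that Lemma~\ref{lm2.3} assigns to $f_t$. Given $v$ and the earlier decisions, $\tau_t$ has a distribution $P_t(v;\tau_1,\ldots,\tau_{t-1})$. The strategy is \emph{$L$-smooth} if
\[
 \tv\big(P_t(Gv;\tau_1,\ldots,\tau_{t-1}),\,P_t(v;\tau_1,\ldots,\tau_{t-1})\big)\le L\|G-I\|
\]
for all arguments and for every real polynomial $G$ in $M$ with $\|G-I\|\le1/2$.
\label{df3.1}
\end{definition}

For an ordinary step, $\tau_t=q_t$ and $f_t=q_tf_{t-1}$, as in \eqref{1.1}. Steps are discarded by returning to an earlier $f_j$. An exact deflation multiplies $f_{t-1}$ by a real polynomial which is zero at the deflated $\mu_i$ and one at the others. Shifts that do not depend on $v$ form a $0$-smooth strategy.

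We proceed in three steps. First we show that the decisions cannot tell $v$ from $Gv$. Then we show that a small random $G$ moves any vector away from breakdown, which bounds $Z$. Finally we pass from $Z$ to $S$.

\begin{lemma}
Let $v$ be standard Gaussian, and let $\tau=(\tau_1,\ldots,\tau_N)$ be the decisions of an $L$-smooth strategy started from $v$. For every $G$ as in Definition~\ref{df3.1}, the distributions of $(Gv,\tau)$ and $(v,\tau)$ are at distance at most
\[
 \Lambda\|G-I\|,\qquad \Lambda=2\sqrt n+NL.
\]
\label{lm3.2}
\end{lemma}

\begin{proof}
Put $e=\|G-I\|$, and let $\tau'$ be the decisions of the run started from $Gv$. Couple the two runs optimally at each decision, for as long as they agree. Then $\tau'=\tau$ except with probability $NLe$.

The pairs $(Gv,\tau')$ and $(v,\tau)$ are obtained from $Gv$ and $v$ by the same random mechanism, so their distance is at most $\tv(Gv,v)$. The singular values $g_j$ of $G$ satisfy $|g_j-1|\le e\le1/2$. The relative entropy of $Gv$ with respect to $v$ is therefore
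\[
 \tfrac12\sum_{j=1}^{2n}(g_j^2-1-2\ln g_j)\le\tfrac32\sum_{j=1}^{2n}(g_j-1)^2\le3ne^2.
\]
Pinsker's inequality gives $\tv(Gv,v)\le2\sqrt n\,e$.
\end{proof}

\begin{proposition}
Under the assumptions of Lemma~\ref{lm3.2}, and for $0<p<1$, the following holds with probability at least $1-p$. The spectral matrices of all iterates $t=0,\ldots,N$ exist, and their entries satisfy
\begin{equation}
 |Z_{ik}|^2\le512\,\kappa n^2N\Lambda/p^2.
 \label{3.1}
\end{equation}
\label{prop3.3}
\end{proposition}

\begin{proof}
Put $e=p/(4\kappa\Lambda)$ and $T=64Nn^2/(pe)$, so that the right-hand side of \eqref{3.1} is $2T$. Let $\mathcal B$ be the set of pairs $(v,\tau)$ for which the assertion fails.

Let $\theta$ be uniform on $[-e,e]^n$ and independent of $(v,\tau)$. For real $\mu_i$ put $\zeta_i=\theta_i$. For a conjugate pair $\mu_i,\mu_j$ put $\zeta_i=\theta_i+\mathrm i\theta_j$ and $\zeta_j=\theta_i-\mathrm i\theta_j$. Then $G=I+\sum_i\zeta_iE_i$ is a real polynomial in $M$, and $\|G-I\|\le\sqrt2\kappa e\le1/2$. By Lemma~\ref{lm3.2}, averaged over $\theta$,
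\begin{equation}
 \Pr[(v,\tau)\in\mathcal B]\le\Pr[(Gv,\tau)\in\mathcal B]+p/2.
 \label{3.2}
\end{equation}

To estimate the right-hand side we fix $(v,\tau)$, and with it all $f_t$. The weights of $f_t(M)Gv$ are $(1+\zeta_i)^2f_t(\mu_i)^2w_i$. For given $t$ and $k$, with $k$ at most the order of the $t$th data, let $F(\theta)$ be the determinant \eqref{2.1} for these weights. It is a polynomial of degree at most four in each $\theta_j$. It is not the zero polynomial, since $\theta\mapsto\zeta$ is an invertible complex linear map.

Fix all variables except $\theta_j$. Almost surely $F$ is a nonzero polynomial in $\theta_j$. If $|\partial F/\partial\theta_j|>T|F|$, then $\theta_j$ lies within $4/T$ of one of its at most four zeros. This has probability at most $16/(Te)$. There are at most $2Nn^2$ triples $(t,k,j)$. Hence, except with probability $32Nn^2/(Te)=p/2$, all $F$ are nonzero and satisfy $|\partial F/\partial\theta_j|\le T|F|$ for all $j$.

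In that case also $|\partial F/\partial\zeta_i|\le T|F|$. The operator $w_i\partial_i$ of Lemma~\ref{lm2.2} acts on $F$ as $\frac12(1+\zeta_i)\,\partial/\partial\zeta_i$, and $|1+\zeta_i|\le2$. So that lemma gives $|Z_{ik}|^2\le2T$, which means that $(Gv,\tau)\notin\mathcal B$. Now use \eqref{3.2}.
\end{proof}

We come to the main theorem of this section.

\begin{theorem}
Let $H\in\mathbb R^{2n,2n}$ be Hamiltonian with simple eigenvalues, let $v$ be standard Gaussian, and let the SR algorithm be run in exact arithmetic with an $L$-smooth strategy. For $0<p<1$, with probability at least $1-p$, all factors $S^{(0)},\ldots,S^{(N)}$ exist and
\[
 \kappa_2\big(S^{(t)}\breve D^{-1}\big)\le C\,\kappa^2\rho^{1/2}\,\frac{n^7N(\sqrt n+NL)}{p^4},\qquad t=0,\ldots,N,
\]
where $\breve D$ is the scaling of Lemma~\ref{lm2.1} for $S^{(t)}$.
\label{tm3.4}
\end{theorem}

\begin{proof}
By Lemma~\ref{lm2.4}, the bounds \eqref{2.4} hold with $\nu=(12n/p)^2$, except with probability $p/2$. By Proposition~\ref{prop3.3}, all $|Z_{ik}|^2$ are at most $K^2=2048\kappa n^2N\Lambda/p^2$, except with probability $p/2$. Since $s_k=\sum_iZ_{ik}B_i$, Lemma~\ref{lm2.3} and Hadamard's inequality give
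\[
 \delta_k^2\le\|s_k\|\,\|Hs_k\|\le2\kappa\nu\rho^{1/2}n^2K^2.
\]
The assertion follows from Lemma~\ref{lm2.1}.
\end{proof}

The bound involves neither the values of the shifts nor the gaps between the $\mu_i$.

\section{A globally convergent shift strategy}
\label{sec:4}

We call $H$ \emph{$\Gamma$-regular} if $\Gamma\ge n$ and
\[
 \|H\|\le1,\qquad\kappa\le\Gamma,\qquad|\lambda_i|\ge1/\Gamma,\qquad|\mu_i-\mu_j|\ge1/\Gamma\quad(i\ne j).
\]
Section~\ref{sec:6} shows how to reduce the general case to this one.

An iterate is stored as the real triple $(V,A,\Sigma)$ of Lemma~\ref{lm2.3}. Consider a step with a real polynomial $q$ that has no zero among the $\mu_i$, and mark the new quantities with a prime. By the definition of the spectral matrix, $q(\diag(\mu))Z=Z'R$, where $R=(r_{jk})$ is upper triangular with positive diagonal. Together with \eqref{2.2} this gives
\begin{equation}
 q(A)^T\Sigma\,q(A)=R^T\Sigma'R,\qquad V'=V\,q(A)R^{-1},
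 \label{4.1}
\end{equation}
and $A'R=RA$. Comparing entries in the last relation, we find
\begin{equation}
 a_k'=a_k+b_k\frac{r_{k,k+1}}{r_{kk}}-b_{k-1}\frac{r_{k-1,k}}{r_{k-1,k-1}},\qquad
 b_k'=b_k\frac{r_{k+1,k+1}}{r_{kk}},
 \label{4.2}
\end{equation}
where terms with $b_0$ or $b_m$ are omitted. This is the HR form of the SR step~\cite{BFW}. We use only the quadratics
\[
 q_\sigma(\mu)=(\mu-\sigma)(\mu-\bar\sigma),
\]
which are quadruple shifts for $H$. We obtain $R$ and $\Sigma'$ from Gaussian elimination without pivoting on the band matrix in \eqref{4.1}, by scaling the rows of the upper factor. A step costs $O(n)$ real operations for $A'$ and $O(n^2)$ for $V'$.

Since $q(A)^T\Sigma=\Sigma q(A)$, we have $q(A)^2R^{-1}=\Sigma R^T\Sigma'$, and therefore $q(M)s_m'=\pm r_{mm}s_m$. After $\ell$ steps with $q_\sigma$, the last column is thus a multiple of $q_\sigma(M)^{-\ell}s_m$. The number
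\begin{equation}
 \gamma=\left(\frac{\|s_m\|}{\|q_\sigma(M)^{-\ell}s_m\|}\right)^{1/\ell}
 \label{4.3}
\end{equation}
is available at no extra cost. Indeed, $\gamma^\ell$ is the product of the $\ell$ entries $r_{mm}$, multiplied by the ratio of the old to the new norm of the last column.

\begin{algo}
The input is a $\Gamma$-regular $H$ and an integer $\ell'\geq 1$. Put $\ell=\lceil2\log_2\Gamma\rceil$. Draw a standard Gaussian $v$, compute $(V,A,\Sigma)$, and put $m=n$. While $m\ge3$, do the following with the first $m$ columns of $V$ and the leading $m\times m$ block of $A$.
\begin{enumerate}
\item Put $c=0$ and $r=1$.
\item While $r>1/(8\Gamma)$, make a \emph{trial}. Draw $\sigma$ uniformly from the square with center $c$ and side $4r$, and replace it by $\bar\sigma$ if $\Imag\sigma<0$. Draw $\vartheta$ uniformly from $[1,2]$. Perform $\ell$ steps with $q_\sigma$. If
\[
 \gamma\le\vartheta\alpha,\qquad\text{where }\alpha=\tfrac r8\max\{r/2,\Imag\sigma\},
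\]
keep these steps, put $c=\sigma$ and halve $r$. Otherwise discard them.
\item Perform $\ell'$ steps with $q_c$.
\item Put $d=1$ if $\Imag c<1/(4\Gamma)$, and $d=2$ otherwise. Set $b_{m-d}$ and the corresponding superdiagonal entry to zero, and replace $m$ by $m-d$.
\end{enumerate}
\label{alg}
\end{algo}

At the end $A$ is block diagonal with blocks of order at most two. The Hamiltonian matrix on the right of \eqref{2.5} then decouples into blocks of order two or four.

We first analyze the \emph{reference run}. It uses exact arithmetic, and in item~4 it removes from the data the set $I''$ consisting of the $\mu_i$ nearest to $c$ and its conjugate. By Lemma~\ref{lm2.2}, $s_m$ is a multiple of
\begin{equation}
 y=\sum_i\frac{B_i}{x_i\chi'(\mu_i)},
 \label{4.4}
\end{equation}
formed from the current data. With $y$ in place of $s_m$ in \eqref{4.3}, the reference run is defined even if some spectral matrix does not exist.

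\begin{theorem}
The reference run is a $5$-smooth strategy. All its shifts satisfy $|\sigma|\le5$. At each deflation $|I''|=d$, the number $\Imag c$ is at distance at least $1/(8\Gamma)$ from $1/(4\Gamma)$, and
\begin{equation}
 \|E_jy\|\le2^{-\ell'}\|E_iy\|,\qquad i\in I'',\quad j\notin I''.
 \label{4.5}
\end{equation}
With probability at least $1-p$ the run stops after at most
\[
 C\big(n\log\Gamma+\log(1/p)\big)\log\Gamma+n\ell'
\]
SR steps.
\label{tm4.2}
\end{theorem}

\begin{proof}
As decisions we record each $\sigma$ and whether its trial was kept, but not $\vartheta$. Every further step or deflation counts as a decision with only one possible value. Only the outcome of a trial depends on $v$. Replacing $v$ by $Gv$ replaces $y$ by $G^{-1}y$, by \eqref{4.4}. With $e=\|G-I\|\le1/2$, this changes $\ln\gamma$ by at most $\ln\frac{1+e}{1-e}\le\frac52e$. The probability of keeping the trial is a $2$-Lipschitz function of $\ln\gamma$. Hence $L=5$.

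For $\mu$ and $\sigma$ in the closed upper half-plane, and $t=|\mu-\sigma|$, we have
\begin{equation}
 t\max\{t,\Imag\sigma\}\le|q_\sigma(\mu)|\le3t\max\{t,\Imag\sigma\}.
 \label{4.6}
\end{equation}
Call $i$ \emph{dominant} for $y$ if it maximizes $\|E_iy\|$ and $\Imag\mu_i\ge0$. Such an index exists because $y$ is real. We claim that $|\mu_i-c|\le r$ for every dominant $i$, throughout item~2. This is true at its start, and it implies $|\sigma|\le5$.

Consider a trial. Let $i$ be dominant for $y$, and let $j$ be dominant for $y'=q_\sigma(M)^{-\ell}y$. Then
\[
 \frac{\|y\|}{n\Gamma\,|q_\sigma(\mu_i)|^{\ell}}\le\frac{\|E_iy'\|}{\Gamma}\le\|y'\|\le n\|E_jy'\|\le\frac{n\Gamma\,\|y\|}{|q_\sigma(\mu_j)|^{\ell}}.
\]
Since $n\Gamma\le2^\ell$, it follows that
\[
 \tfrac12|q_\sigma(\mu_j)|\le\gamma\le2|q_\sigma(\mu_i)|.
\]
If the trial is kept, then $|q_\sigma(\mu_j)|\le4\alpha$, and \eqref{4.6} gives $|\mu_j-\sigma|\le r/2$. This proves the claim.

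If $|\mu_i-\sigma|\le r/48$, then \eqref{4.6} gives $\gamma\le\alpha$, so the trial is kept. Given $v$ and the past, this happens with probability at least $\pi/(16\cdot48^2)$. At most $n\lceil\log_2(8\Gamma)\rceil$ trials are kept in the whole run. The Chernoff bound now gives the stated number of steps.

At the end of item~2, the dominant $\mu_i$ is within $1/(8\Gamma)$ of $c$. Every other $\mu_j$ in the closed upper half-plane is at least seven times as far from $c$. By \eqref{4.6}, $|q_c(\mu_j)|\ge2|q_c(\mu_i)|$, which yields \eqref{4.5}. Finally, $\Imag c\le1/(8\Gamma)$ if $\mu_i$ is real, and $\Imag c\ge3/(8\Gamma)$ otherwise.
\end{proof}

\section{Propagation of rounding errors}
\label{sec:5}

We use the standard model of floating-point arithmetic with unit roundoff $u$, without overflow or underflow~\cite{Hig}. Random numbers are drawn exactly and then rounded.

A step may amplify an error in $A$ by a polynomial factor, and these factors must not be multiplied over the run. We therefore measure errors in the data. There a step is just the multiplication $x_i\mapsto q(\mu_i)x_i$, and the errors add up.

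Fix $\Theta\ge2n$. In this section $a\lesssim b$ means $a\le\Theta^Cb$, and $\epsilon$ is \emph{small} if $\epsilon\le\Theta^{-C}$ for a sufficiently large $C$. Data are \emph{tame} if $|\mu_i|\le\Theta$, $|\mu_i-\mu_j|\ge1/\Theta$ for $i\ne j$, and $Z$ exists with $\|Z\|\le\Theta$. Then also $\|Z^{-1}\|\le\Theta$. The distance between $(\mu,x)$ and $(\tilde\mu,\tilde x)$ is measured by
\[
 e^\mu=\max_i|\tilde\mu_i-\mu_i|,\qquad e^x=\min_{c>0}\max_i|\log(c\tilde x_i/x_i)|.
\]
We call them \emph{$\epsilon$-close} if both numbers are at most $\epsilon$.

\begin{lemma}
Let $W=W_LW_R$ be an LU factorization of order at most $\Theta$, with $W_L$ unit lower triangular and $\|W_L^{\pm1}\|,\|W_R^{\pm1}\|\lesssim1$. Let $\|E\|\le\epsilon$ with $\epsilon$ small. Then $W+E$ has LU factors within $\lesssim\epsilon$ of $W_L,W_R$. For $u\le\epsilon$, the same holds for the factors computed by Gaussian elimination without pivoting.
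\label{lm5.1}
\end{lemma}

\begin{proof}
Write $W+E=W_L(I+W_L^{-1}EW_R^{-1})W_R$. The middle matrix is within $\lesssim\epsilon$ of $I$, and so are its LU factors \cite[Section~9.11]{Hig}.

For the computed factors we use induction on the order $k$ of the leading block. Suppose that the computed factors of order $k-1$ and their inverses have norms at most twice those of $W_L^{\pm1},W_R^{\pm1}$. The next row and column come from triangular solves with these factors. So the computed factors $\tilde W_L,\tilde W_R$ of order $k$ have norms $\lesssim1$, with an exponent independent of $k$. They are the exact factors after a further perturbation bounded entrywise by $2ku|\tilde W_L||\tilde W_R|$ \cite[Theorem~9.3]{Hig}. The first part now gives the error bound for order $k$ and restores the induction hypothesis.
\end{proof}

\begin{lemma}
Let $\mu,x\in\mathbb C^m$, $m\le\Theta$, with $|\mu_i-\mu_j|\ge1/\Theta$ for $i\neq j$ and all $x_i\ne0$. Let $(\tilde\mu,\tilde x)$ be $\epsilon$-close to $(\mu,x)$, with $\epsilon$ small. Then for each $k$ the largest principal angle between the Krylov spaces $\mathcal K_k(\diag(\mu),x)$ and $\mathcal K_k(\diag(\tilde\mu),\tilde x)$ is $\lesssim\epsilon$.
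\label{lm5.2}
\end{lemma}

\begin{proof}
The Pl\"ucker coordinates of the first space are $\prod_{i\in I}x_i\prod_{i,j\in I,\,i<j}(\mu_j-\mu_i)$, $|I|=k$. After rescaling $\tilde x$, each of them changes by a relative amount $\lesssim\epsilon$. Hence the angle between the two Pl\"ucker vectors is $\lesssim\epsilon$. Its cosine is the product of the cosines of the principal angles.
\end{proof}

The next two lemmata pass from the data to the matrices and back.

\begin{lemma}
Let the data $(\tilde\mu,\tilde x)$ be $\epsilon$-close to tame data $(\mu,x)$, with $\epsilon$ small. Then $\tilde Z$ exists, $\tilde\Sigma=\Sigma$, and $\|\tilde Z-Z\|\lesssim\epsilon$.
\label{lm5.3}
\end{lemma}

\begin{proof}
The first $k$ columns of $Z$ span $\mathcal K_k(\diag(\mu),x)$. Let the $k$th column of $Z_1$ be the orthogonal projection of $Ze_k$ onto $\mathcal K_k(\diag(\tilde\mu),\tilde x)$. By Lemma~\ref{lm5.2}, $\|Z_1-Z\|\lesssim\epsilon$. By Lemma~\ref{lm5.1}, $Z_1^TZ_1=R^T\Sigma R$ with a complex upper triangular $R$ satisfying $\|R-I\|\lesssim\epsilon$.

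The leading columns of $Z_2=Z_1R^{-1}$ span the perturbed Krylov spaces, and $Z_2^TZ_2=\Sigma$. Therefore all perturbed $\Delta_k$ are nonzero, and $Z_2=\tilde ZD$ with a diagonal $D$ whose entries lie in $\{\pm1,\pm\mathrm i\}$.

Join the two data by interpolating $\mu_i$ and $\log x_i$ linearly. Conjugation permutes the indices of both data in the same way, because $\epsilon$ is small. So the path consists of data that are $\epsilon$-close to $(\mu,x)$. Along it $Z_2$ and $\tilde Z$ are continuous, and hence $D=I$.
\end{proof}

\begin{lemma}
Let $Z,A,\Sigma$ belong to tame data of order $m$, and let $1\le m'\le m$. Let $\hat A$ be real tridiagonal, with $\Sigma\hat A$ symmetric and $\|\hat A-A\|\le\epsilon$, where $\epsilon$ is small. Assume that $|\hat b_k/b_k-1|\le\epsilon$ for $k<m'$, and that $\hat b_{m'}=0$ if $m'<m$. Then $\hat Z\hat A=\diag(\hat\mu)\hat Z$ and $\hat Z^T\hat Z=\Sigma$, with
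\[
 \|\hat Z-Z\|\lesssim\epsilon,\qquad|\hat\mu_i-\mu_i|\lesssim\epsilon.
\]
There is a set $I'$ of $m'$ rows of $\hat Z$ which vanish outside the first $m'$ columns, while the other rows vanish in these columns. For $i\in I'$,
\[
 |\hat Z_{i1}/Z_{i1}-1|\lesssim\epsilon.
\]
\label{lm5.4}
\end{lemma}

\begin{proof}
The first assertion is the perturbation theory of simple eigenvalues whose condition numbers and reciprocal gaps are $\lesssim1$. The second holds because $\hat A$ is block diagonal with simple eigenvalues.

The last assertion is needed also when $Z_{i1}$ is tiny. As in a twisted factorization~\cite{PD}, we start from a large entry of the eigenvector. Let $i\in I'$. Since $\hat Z\Sigma\hat Z^T=I$, there is a $k\le m'$ with $|\hat Z_{ik}|\ge m^{-1/2}$. So $|Z_{ik}|\gtrsim1$ and $|\hat Z_{ik}/Z_{ik}-1|\lesssim\epsilon$. Let $A_{k-1}$ be the leading block of $A$ of order $k-1$. The three-term recurrence gives
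\[
 Z_{i1}=Z_{ik}\,\frac{b_1\cdots b_{k-1}}{\det(\mu_iI-A_{k-1})},
\]
and the same formula holds for $\hat A$. It suffices to show that $\|(A_{k-1}-\mu_iI)^{-1}\|\lesssim1$, for then the determinant also changes by a relative amount $\lesssim\epsilon$.

Let $z_j^T$ be the rows of $Z$. Let $g$ be supported on the first $k-1$ coordinates, and write
\[
 g^T(A-\mu_iI)=t^T+c\,e_k^T,
\]
where $t^T$ is $g^T(A_{k-1}-\mu_iI)$, padded with zeros. Multiplying by the right eigenvector $\Sigma z_i$ gives $|c|\lesssim\|t\|$. Now expand $g=\sum_jg_jz_j$. Multiplying by $\Sigma z_j$ gives $|g_j|\lesssim\|t\|$ for $j\ne i$. Since $e_k^Tg=0$ and $|Z_{ik}|\gtrsim1$, also $|g_i|\lesssim\|t\|$. Thus $\|g\|\lesssim\|t\|$, as required.
\end{proof}

It remains to say how the initial triple is computed. Householder reduction of $H$ to Hessenberg form gives an orthogonal $Q$ whose first column is parallel to $v$. We compute the upper LU factor $W_R$ of $\widehat J^TQ^TJQ$. This is the Cholesky-like factorization of Bunch~\cite{Bun}. The odd columns of $QW_R^{-1}$, normalized by $|\omega(s_k,Hs_k)|=1$, form $V$. Then $\Sigma_{kk}=\omega(s_k,Hs_k)$, and $\Sigma A$ is the tridiagonal part of $V^TJH^3V$. The signs of the columns are chosen so that $s_1^Tv>0$ and all $b_k>0$. The cost is $O(n^3)$. We always store only $a_k$, $b_k$ and $\Sigma$, so that $\Sigma A$ is exactly symmetric.

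\begin{lemma}
Let $H$ be $\Theta$-regular, let all $|\xi_i|$ and $|\eta_i|$ lie in $[1/\Theta,\Theta]$, and let the initial data be tame. If $u$ is small, the computed signature is correct, $V$ and $A$ are computed with errors $\lesssim u$, and each $b_k$ has relative error $\lesssim u$.
\label{lm5.5}
\end{lemma}

\begin{proof}
The computed $Q$ is within $\lesssim u$ of an orthogonal matrix which exactly reduces a pair $(H+\Delta H,v+\Delta v)$ with $\|\Delta H\|,\|\Delta v\|\lesssim u$ \cite[Chapter~19]{Hig}. The eigenvalues of $H$ have gaps at least $1/(2\Theta)$. So the perturbation changes the eigenvalues and eigenvectors by $\lesssim u$, and the coordinates $\xi_i,\eta_i$ by relative amounts $\lesssim u$. By Lemma~\ref{lm5.2}, applied in the eigenvector basis, all spaces $\mathcal K_k(H,v)$ move by angles $\lesssim u$. Hence $Q$ is computed with error $\lesssim u$, up to the signs of its columns.

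The factor $S$ of Lemma~\ref{lm2.3} has norm $\lesssim1$ by \eqref{2.4}. So $R=S^{-1}Q$ is upper triangular with $\|R^{\pm1}\|\lesssim1$. A scaling from $\mathcal D$ with unit diagonal makes the $2\times2$ diagonal blocks of $R$ diagonal. It preserves these bounds and the odd columns of $S$. Then
\[
 \widehat J^TQ^TJQ=(\widehat J^TR^T\widehat J)\,R
\]
is a product of a lower and an upper triangular matrix. Lemma~\ref{lm5.1} applies and gives the bounds for $V$ and $A$, up to signs.

Finally, $|Z_{i1}|^2=|w_i/h_0|\gtrsim1$ for all $i$. If some $b_k$ were small, we could replace it by zero in Lemma~\ref{lm5.4} and obtain $|Z_{i1}|\lesssim b_k$ for $i\notin I'$. Hence $b_k\gtrsim1$. This fixes the signs and gives the relative accuracy.
\end{proof}

\begin{theorem}
Let $H$ and $v$ be as in Lemma~\ref{lm5.5}. Consider an exact run in which all data are tame and which consists of at most $\Theta$ operations of the following kinds:
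\begin{enumerate}
\item[(a)] a step with $q_\sigma$, where $|\sigma|\le5$ and $|\sigma-\mu_i|\ge1/\Theta$ for all $i$;
\item[(b)] a return to an earlier state;
\item[(c)] for $m\ge3$, the removal of a set $I''$, consisting of one real $\mu_i$ or one conjugate pair, such that $|Z_{jm}|\le\epsilon|Z_{im}|$ for $i\in I''$ and $j\notin I''$.
\end{enumerate}
Perform the same operations in floating-point arithmetic, with errors $\lesssim u$ in the shifts, and with (c) replaced by setting $b_{m-|I''|}=0$. If $u\le\epsilon$ and $\epsilon$ is small, no breakdown occurs. At every stage the active columns of $V$ and the factor $R$ have errors $\lesssim\epsilon$. The complete computed matrices $\tilde V\in\mathbb R^{2n,n}$ and $\tilde A,\tilde\Sigma\in\mathbb R^{n,n}$ satisfy $\|\tilde V\|,\|\tilde A\|\lesssim1$ and
\begin{equation}
 \|M\tilde V-\tilde V\tilde A\|+\|\tilde V^TJ\tilde V\|+\|\tilde V^TJH\tilde V-\tilde\Sigma\|\lesssim\epsilon.
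 \label{5.1}
\end{equation}
\label{tm5.6}
\end{theorem}

\begin{proof}
Let $(\tilde\mu,\tilde x)$ be the exact data, and $\tilde Z$ the spectral matrix, of the computed active block. We follow $e^\mu$, $e^x$ and
\[
 e^B=\|\tilde V\tilde Z^{-1}-B\|,
\]
taken over the active columns. By Lemmata~\ref{lm5.5} and~\ref{lm5.4}, all three are $\lesssim u$ at the start. We show that, as long as they are small, one operation gives
\begin{equation}
 e^\mu_{\rm new}\le e^\mu+\Theta^C\epsilon,\qquad
 e^x_{\rm new}\le e^x+\Theta^Ce^\mu+\Theta^C\epsilon,\qquad
 e^B_{\rm new}\le e^B+\Theta^C\epsilon.
 \label{5.2}
\end{equation}
By Lemma~\ref{lm5.3} the computed data are then tame with $2\Theta$ in place of $\Theta$, so all constants are uniform over the run. Operation (b) restores earlier errors and needs no discussion.

Consider (a). An exact step from the computed matrix leads to the data $(\tilde\mu_i,q_\sigma(\tilde\mu_i)\tilde x_i)$. Their distances from the new exact data are at most $e^\mu$ and $e^x+\Theta^Ce^\mu$. By Lemma~\ref{lm5.3}, their spectral matrix $\tilde Z'$ exists and has norm at most $2\Theta$. The triangular factor of this step,
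\begin{equation}
 (\tilde Z')^{-1}q_\sigma(\diag(\tilde\mu))\tilde Z,
 \label{5.3}
\end{equation}
and its inverse therefore have norms $\lesssim1$. By Lemma~\ref{lm5.1}, the factor is computed with error $\lesssim u$ and with the correct signature. Then \eqref{4.2} gives the $a_k'$ with absolute errors $\lesssim u$ and the $b_k'$ with \emph{relative} errors $\lesssim u$.

By Lemma~\ref{lm5.4} with $m'=m$, these errors change the data and $\tilde Z'$ by $\lesssim u$. The new $\tilde V$ is $\tilde V\tilde Z^{-1}\tilde Z'$, up to an error $\lesssim u$. This proves \eqref{5.2} for (a).

Consider (c), and put $d=|I''|$. The formula for the last column in Lemma~\ref{lm2.2} shows that
\[
 |\tilde Z_{jm}|\le2\epsilon|\tilde Z_{im}|,\qquad i\in I'',\quad j\notin I''.
\]
The earlier errors enter here only through the factor $2$. As the column has norm at least one, $|\tilde Z_{im}|\gtrsim1$ for $i\in I''$. Moreover,
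\[
 \Big\|\prod_{i\in I''}(\tilde A-\tilde\mu_iI)\,e_m\Big\|\lesssim\epsilon.
\]
For $d=1$, entry $m-1$ of this vector gives $\tilde b_{m-1}\lesssim\epsilon$. For $d=2$, entry $m-2$ gives $\tilde b_{m-2}\tilde b_{m-1}\lesssim\epsilon$. In this case $\tilde a_m$ is real and $|\Imag\tilde\mu_i|\gtrsim1$, so
\[
 1\lesssim|(\tilde\mu_i-\tilde a_m)\tilde Z_{im}|\le\|\tilde Z(\tilde A-\tilde a_mI)e_m\|\lesssim\tilde b_{m-1}.
\]
In both cases $\tilde b_{m-d}\lesssim\epsilon$.

Apply Lemma~\ref{lm5.4} with $m'=m-d$. The rows in $I''$ have a nonzero last entry, so $I'$ is the complement of $I''$. The remaining data and the matrix $\tilde Z$ change by $\lesssim\epsilon$, while $\tilde V$ does not change. This proves \eqref{5.2} for (c). The deflated eigenvalues and the deflated columns of $\tilde V\tilde Z^{-1}$ obey the same bounds and are not changed again.

Summing \eqref{5.2} over at most $\Theta$ operations, first for $e^\mu$ and then for $e^x$ and $e^B$, shows that all three remain $\lesssim\epsilon$. In particular they remain small. The errors in $V$ and $R$ follow from Lemma~\ref{lm5.3} and \eqref{5.3}.

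Finally, assemble the spectral matrices of all diagonal blocks of $\tilde A$ into one matrix $\tilde Z$ of order $n$. Then $\tilde Z^T\tilde Z=\tilde\Sigma$, $\tilde Z\tilde A=\diag(\tilde\mu)\tilde Z$, $\|\tilde Z\|\lesssim1$ and $\|\tilde V-B\tilde Z\|\lesssim\epsilon$. Now \eqref{5.1} follows from \eqref{2.3}.
\end{proof}

\section{Backward error of the complete algorithm}
\label{sec:6}

As output of Algorithm~\ref{alg} we take the computed matrices
\[
 \tilde S=\mathrm{fl}(\tilde V,\ H\tilde V\tilde\Sigma),\qquad
 \tilde H=\begin{pmatrix}0&\tilde A\tilde\Sigma\\ \tilde\Sigma&0\end{pmatrix}.
\]
In this section the columns are not permuted, so that symplectic means $S^TJS=J$. The matrix $\tilde H$ is exactly Hamiltonian.

\begin{theorem}
There is an absolute constant $C_1$ with the following property. Let $H$ be $\Gamma$-regular, $0<\varepsilon,p\le1/2$, and $\mathcal L=\log_2(\Gamma/(\varepsilon p))$. Run Algorithm~\ref{alg} with $\ell'=\lceil C_1\mathcal L\rceil$ and $u\le2^{-\ell'}$. With probability at least $1-p$ it stops after $O(n\mathcal L^2)$ SR steps, and there is a real symplectic $S$ with
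\[
 \|\tilde S-S\|\le\varepsilon,\qquad\|S\tilde HS^{-1}-H\|\le\varepsilon,\qquad\kappa_2(S)\le(\Gamma\mathcal L/p)^C.
\]
\label{tm6.1}
\end{theorem}

\begin{proof}
Let $N=\lceil Cn(\mathcal L^2+\ell')\rceil$ and $\Theta=(\Gamma N/p)^C$. For suitable constants, independent of $C_1$, each of the following properties of the reference run fails with probability at most $p/5$.
\begin{enumerate}
\item The run stops within $N$ decisions (Theorem~\ref{tm4.2}).
\item The data of its first $N$ iterates and the initial data are tame (Proposition~\ref{prop3.3} with $L=5$).
\item All $|\xi_i|,|\eta_i|$ lie in $[1/\Theta,\Theta]$ (Lemma~\ref{lm2.4}).
\item In the first $N$ trials, $|\sigma-\mu_i|\ge1/\Theta$ for all $i$. Indeed, $\sigma$ is drawn from a square of side at least $1/(2\Gamma)$.
\item In the first $N$ trials, $|\gamma/\alpha-\vartheta|\ge1/\Theta$. Indeed, $\vartheta$ is independent of $\gamma/\alpha$.
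\end{enumerate}
Assume that all five hold. We have $E_js_m=Z_{jm}B_j$, and $1\le\|B_j\|\lesssim1$ by \eqref{2.3} and \eqref{2.4}. So \eqref{4.5} gives condition (c) of Theorem~\ref{tm5.6} with $\epsilon=\Theta^C2^{-\ell'}$. Since $\log\Theta\le C(\mathcal L+\log\ell')$, a large enough $C_1$ makes $\epsilon/\varepsilon$ small in the sense of Section~\ref{sec:5}.

Use the same random numbers in the computed run. As long as both runs have taken the same branches, their shifts differ by $\lesssim u$ and Theorem~\ref{tm5.6} applies. Since $\|s_m\|\ge1$ and $r_{mm},\alpha\gtrsim1$, the quantity $(\gamma/(\vartheta\alpha))^\ell$ is computed with relative error $\lesssim\epsilon$. By property~5 the trial has the same outcome in both runs. By Theorem~\ref{tm4.2} they also choose the same $d$. By induction they take the same branches to the end.

From \eqref{5.1} we obtain $\|\tilde S^TJ\tilde S-J\|\lesssim\epsilon$ and $\|H\tilde S-\tilde S\tilde H\|\lesssim\epsilon$. Put $W=J^T\tilde S^TJ\tilde S$. Then $\|W-I\|\lesssim\epsilon$ and $W^TJ=JW$. The last identity also holds for $W^{-1/2}$, defined by the binomial series. Hence $S=\tilde SW^{-1/2}$ is real and symplectic. It satisfies $\|S-\tilde S\|\lesssim\epsilon$, $\|S^{-1}\|=\|S\|\lesssim1$ and $\|S\tilde HS^{-1}-H\|\lesssim\epsilon$.
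\end{proof}

To remove the regularity assumption we need a Hamiltonian version of the random regularization in~\cite{BGKS}. The short proof below looks for collisions of eigenvalues along complex lines, a device that also appears in~\cite{Col1}.

\begin{lemma}
Let $H_*$ be real Hamiltonian with $\|H_*\|\le1/2$, and let $0<\varepsilon,p\le1/2$. Let $F$ be symmetric, with independent entries on and above the diagonal that are uniform on $[-a,a]$, $a=\varepsilon/(8n)$. Then $\|F\|\le\varepsilon/4$, and with probability at least $1-p$ the matrix $H=H_*+JF$ is $\Gamma$-regular for $\Gamma=(n/(\varepsilon p))^C$.
\label{lm6.2}
\end{lemma}

\begin{proof}
The discriminant of the characteristic polynomial of $H$ is a nonzero polynomial of degree at most $4n^2$ in the at most $3n^2$ free entries of $F$. Let $X_j$ be the derivative of $H$ with respect to the $j$th entry, so that $\|X_j\|=1$, and put $r=pa/(12n^4)$. Conditioning on the other entries shows that the discriminant of $H+tX_j$ has a complex zero with $|t|\le r$ with probability at most $4n^2r/a$. Except with probability $p$, this happens for no $j$.

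Then, for each $j$, the eigenvalues of $H+tX_j$ are distinct holomorphic functions on $|t|<r$, bounded by $2$. Let $\lambda$ be one of them, and let $g$ be the difference between $\lambda$ and another one. Cauchy's estimate for $\lambda$ and for $\sqrt g$ gives
\begin{equation}
 |\lambda'(0)|\le2/r,\qquad|g'(0)|\le4|g(0)|^{1/2}/r.
 \label{6.1}
\end{equation}
Let $\phi,\psi$ be eigenvectors of $H$ for $\pm\lambda(0)$ with $\omega(\phi,\psi)=1$. The derivative of $\lambda$ in a direction $JF'$ is $\psi^TF'\phi$. So the entries of $\phi\psi^T+\psi\phi^T$ are at most $4/r$ in modulus. The Frobenius norm of this matrix is at least $\sqrt2\|\phi\|\|\psi\|$. Hence every spectral projector of $H$ has norm at most $6n/r$, and an eigenvector matrix with unit columns has $\kappa\le12n^2/r$.

The difference $X=-(\phi\psi^T+\psi\phi^T)J$ of the projectors for $\pm\lambda(0)$ is complex Hamiltonian, with $\|X\|\le12n/r$. It is a combination of the $X_j$ with coefficients of modulus at most $\|X\|$. The derivative of $g$ in the direction $X$ is $1$ or $2$. Thus \eqref{6.1} gives $1\le144n^3|g(0)|^{1/2}/r^2$. This bounds all gaps of $H$ from below, and with them $2|\lambda_i|$ and $|\mu_i-\mu_j|=|\lambda_i-\lambda_j||\lambda_i+\lambda_j|$.
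\end{proof}

\begin{theorem}
Let $H_*\in\mathbb R^{2n,2n}$ be any Hamiltonian matrix with $\|H_*\|\le1/2$. Let $0<\varepsilon,p\le1/2$ and $\mathcal L=\log_2(n/(\varepsilon p))$. Perturb $H_*$ as in Lemma~\ref{lm6.2} and apply Algorithm~\ref{alg} as in Theorem~\ref{tm6.1}, both with $\varepsilon/2$ and $p/2$. Then $O(\mathcal L)$ bits of precision suffice for the following to hold with probability at least $1-p$.

The algorithm stops after $O(n\mathcal L^2)$ SR steps and $O(n^3\mathcal L^2)$ real operations. The Hamiltonian matrix $\tilde H$ decouples into blocks of order two or four. There are a real symplectic $S$ and a real Hamiltonian $\Delta H$ with
\[
 S^{-1}(H_*+\Delta H)S=\tilde H,\qquad\|\Delta H\|\le\varepsilon,\qquad\|\tilde S-S\|\le\varepsilon,\qquad\kappa_2(S)\le\Big(\frac n{\varepsilon p}\Big)^C.
\]
\label{tm6.3}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{tm6.1} to the matrix $H$ of Lemma~\ref{lm6.2}, for which $\log\Gamma=O(\mathcal L)$. The rounding of $H$ itself is one more error of size $\lesssim u$ in Lemma~\ref{lm5.5} and in $\tilde S$. The matrix $\Delta H=S\tilde HS^{-1}-H_*$ is Hamiltonian because $S$ is symplectic.
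\end{proof}

A matrix of arbitrary norm is first divided by a power of two close to $4\|H_*\|_F$. Replacing $\varepsilon$ by $\varepsilon/(C\sqrt n)$ then gives $\|\Delta H\|\le\varepsilon\|H_*\|$ at the same asymptotic cost.

\section{Examples}
\label{sec:7}

The first two examples give further strategies to which Theorem~\ref{tm3.4} applies. They are run without deflation, and $\varsigma\in(0,1]$ is a noise level. The third example shows that the random start cannot be omitted. All three are analytic.

\begin{example}
The leading columns of $S^{(t)}$ span the spaces $\mathcal K_j(H,f_t(M)v)$. Let $\Pi_j$ be the orthogonal projectors onto them. Replacing $v$ by $Gv$ maps these spaces by $G$, so each $\Pi_j$ changes by at most $\|G-I\|$.

Suppose that the coefficient vector of the next shift polynomial is a function of $(\Pi_j)_j$, plus $\varsigma$ times a standard Gaussian vector. If the function is $L_0$-Lipschitz with respect to $\max_j\|\Pi_j-\Pi_j'\|$, then the strategy is $(L_0/\varsigma)$-smooth.
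\label{ex7.1}
\end{example}

\begin{example}
Let $\|H\|\le1$. The generalized Rayleigh quotient strategy takes $q(\lambda^2)$ to be the characteristic polynomial of the trailing $4\times4$ block of $H^{(t)}$. The last four columns of $S^{(t)}$ span the $\omega$-orthogonal complement of $\mathcal K_{2n-4}(H,f_t(M)v)$. Let $W$ be an orthonormal basis of this space, and put $\Omega=W^TJW$. The trailing block is similar to $\Omega^{-1}W^TJHW$.

Fix $T\ge1$ and draw $\vartheta$ uniformly from $[1/T,2/T]$. If $\sigma_{\min}(\Omega)\ge\vartheta$, use $q$ with Gaussian noise of size $\varsigma$ added to its two free coefficients. Otherwise draw an exceptional shift from a fixed continuous distribution.

Replacing $v$ by $Gv$ maps the range of $W$ by $G^{-1}$. So a suitable basis $W$ changes by $O(e)$, where $e=\|G-I\|$. The probability of the first branch changes by $O(Te)$. If this branch is possible for both vectors, the matrices $\Omega^{-1}W^TJHW$ have norm at most $T$ and differ by $O(T^2e)$. The coefficients of $q$ then differ by $O(T^5e)$. Hence $L=O(T^5/\varsigma)$. The safeguard inspects only four columns and rejects no step, and yet Theorem~\ref{tm3.4} controls the whole of $S^{(t)}$.
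\label{ex7.2}
\end{example}

\begin{example}
Let $n$ be even and $\Sigma=\diag(1,-1,\ldots,1,-1)$. Let $A$ be the skew-symmetric tridiagonal matrix with $b_k=\frac12\sqrt{k/n}$, and put
\[
 H=\begin{pmatrix}0&A\Sigma\\ \Sigma&0\end{pmatrix},\qquad v=e_1.
\]
This Hamiltonian matrix is already in $J$-Hessenberg form. Let $X$ be normal with mean zero and variance $1/(4n)$. The eigenvalues of $A$ are $\mathrm i$ times the Gauss--Hermite nodes of $X$, and
\[
 e_1^Tg(A)e_1=\mathbb E\,g(\mathrm iX)\qquad\text{for }\deg g\le2n-1.
\]
By Sturm's comparison theorem the nodes are at least $\pi/\sqrt{2n(2n+1)}\ge1/n$ apart. By symmetry they have modulus at least $1/(2n)$. The matrix $H$ is unitarily similar to the direct sum of the blocks $\left(\begin{smallmatrix}0&\mu_i\\1&0\end{smallmatrix}\right)$, so $\kappa,\rho\le\sqrt{2n}$. In particular, $H$ is $n$-regular.

Let the accumulated real shift polynomial $f$ have degree $k\le n-1$, with all zeros in the disk $|\sigma-3/2|\le1/2$. We claim that either the symplectic factor $S$ of \eqref{1.1} does not exist, or
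\begin{equation}
 \min_{D\in\mathcal D}\kappa_2(SD^{-1})\ge\tfrac12\exp\big(k^2/(12n)\big).
 \label{7.1}
\end{equation}

Normalize $f(\mu)=\prod_{j=1}^k(1-c_j\mu)$. Then $|c_j|\le1$, and $\sum_jc_j$ is real and at least $k/2$. With $z=f(A)e_1$, the first block column of $S$ spans the plane of $(z^T,0)^T$ and $(0,z^T\Sigma)^T$. Therefore
\[
 \delta_1^2=\frac{z^Tz}{|z^T\Sigma z|}=\frac{\mathbb E\,|f(\mathrm iX)|^2}{|\mathbb E\,f(\mathrm iX)^2|}.
\]
Grouping conjugate factors gives $|f(\mathrm ix)|^2\ge1-kx^2$ for real $x$, so the numerator is at least $3/4$. In the denominator we move the line of integration from $\mathrm i\mathbb R$ to $h+\mathrm i\mathbb R$, where $h=k/(6n)$. From $|1-c\zeta|^2\le\exp(-2\operatorname{Re}(c\zeta)+|\zeta|^2)$ for $|c|\le1$ we obtain
\[
 |\mathbb E\,f(\mathrm iX)^2|\le e^{2nh^2}\,\mathbb E\,|f(h+\mathrm iX)|^2
 \le e^{3nh^2-kh}\,\mathbb E\,e^{kX^2}\le\sqrt2\,e^{-k^2/(12n)}.
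\]
Lemma~\ref{lm2.1} now gives \eqref{7.1}. With a Gaussian starting vector, the same matrix and the same shifts lead to a polynomial bound by Theorem~\ref{tm3.4}.
\label{ex7.3}
\end{example}

\section{Concluding remarks}
\label{sec:8}

The scaling of~\cite{FRS} reduces the conditioning of a symplectic factor to the invariants $\delta_j$. A random starting vector keeps these invariants polynomially bounded for the whole SR iteration, with high probability and under any smooth strategy.

The exponents in our bounds have not been optimized. The precision in Theorem~\ref{tm6.3} is a constant multiple of $\log(n/(\varepsilon p))$, so we do not claim a backward error proportional to $u$. Convergence is proved only for Algorithm~\ref{alg}, which needs the accumulated matrix $V$. For the safeguarded Rayleigh quotient shifts we prove the conditioning bound but not convergence. Whether \eqref{1.2} is polynomially bounded for the unmodified Rayleigh quotient shifts with a random start remains open.

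\end{document}
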